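\documentclass{article}
\usepackage{fullpage}
\usepackage[square,comma,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
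\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fmin}{f_{\min}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}

\title{\textbf{The Complexity of Convex Optimization\\ under Anisotropic Generalized Smoothness}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate-wise adaptive methods are often analyzed under a diagonal bound on the Hessian. Liu, Pan and Zhang proposed to let each diagonal entry grow with the corresponding partial derivative. We determine, up to absolute constants, the dimension-free complexity of convex optimization over a cube under the pointwise form of this condition, for every law of growth. A single formula gives the answer, an accelerated coordinate-wise method attains it, and randomization and parallel queries do not improve it. For anisotropic $(\bL_0,\bL_1)$-smoothness, with side length $D$, initial gap $\Delta$, noise levels $\bsigma$ and batch size $M$, the optimal number of rounds to reach a small error $\eps$ is
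\[
\Theta\Big(\sqrt{\Norm{\bL_0}_1D^2/\eps}\;+\;\Norm{\bL_1}_\infty D\log\log(\Delta/\eps)\;+\;\Norm{\bsigma}_1^2D^2/(M\eps^2)\Big).
\]
An adaptive method attains this without knowing $\bL_0$ or $\bsigma$. As an application, optimal transport on $m$ points is solved in $\cO(\eps^{-1}\log m/\log\log m)$ iterations of the same cost as Sinkhorn's.
\end{abstract}

\section{Introduction}
Consider the problem
\begin{align}\label{eq:problem}
\min_{\bw\in\cW} f(\bw),\qquad \cW=[-D/2,D/2]^d,
\end{align}
where $f$ is convex and each round supplies a batch of $M$ stochastic gradients. The cube is the standard setting in which coordinate-wise step sizes, such as those of AdaGrad \citep{duchi}, have an advantage: Euclidean guarantees pay for its diameter $\sqrt d\,D$. Suppose that $\nabla^2f\preceq\diag(\bL)$ and that the noise in coordinate $j$ has variance at most $\sigma_j^2$. \citet{liu} showed that the error of AdaGrad after $T$ rounds is then $\cO(\Norm{\bL}_1D^2/T+\Norm{\bsigma}_1D/\sqrt{MT})$, with no explicit dependence on $d$.

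Many losses admit no useful fixed $\bL$. The same authors therefore introduced anisotropic $(\bL_0,\bL_1)$-smoothness, whose pointwise form is
\begin{align}\label{eq:hessian}
\nabla^2f(\bw)\preceq\diag\big(L_{0,j}+L_{1,j}|\partial_jf(\bw)|\big)_{j=1}^d .
\end{align}
They supported it with measurements on GPT-2 and used it to bound the time AdaGrad takes to find a stationary point. Their results are upper bounds for one algorithm. They leave open how far a large batch can reduce the number of rounds, and in particular whether acceleration is possible. There is reason for doubt. Condition \eqref{eq:hessian} lets the stiff coordinates change from point to point, as they do for the softmax function, and functions that are only smooth in the $\ell_\infty$ norm cannot be minimized over the cube at a dimension-free accelerated rate \citep{guzman}. This raises the question: \textit{How many rounds does convex optimization need under anisotropic generalized smoothness, and can a method reach that number without being told the coordinate-wise constants?}

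We answer the first part in a wider model, where $L_{0,j}+L_{1,j}s$ is replaced by an arbitrary function $\ell_j(s)$. Each $\ell_j$ determines an effective smoothness constant $L_j(N)$ for a run of $N$ rounds, measured at lengths between $D/N^{3/2}$ and $D/N$. Halving the error from $2s$ to $s$ costs about $N$ rounds, where $\Norm{\bL(N)}_1D^2/N^2=s$, and the costs of successive halvings add up.

The paper makes three contributions.
\begin{enumerate}
\item We characterize the dimension-free complexity of \eqref{eq:problem} with exact gradients, for every choice of the functions $\ell_j$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). They need not be monotone and may differ between coordinates. The lower bound allows randomization and any fixed number of queries per round.
\item We give an adaptive method that is optimal under \eqref{eq:hessian} at every batch size (Theorem~\ref{thm:minimax}). Gradient-dependent curvature costs an additive $\Norm{\bL_1}_\infty D\log\log(\Delta/\eps)$ rounds, and the double logarithm is necessary.
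\item We apply the method to discrete optimal transport and obtain a first-order iteration count that is sublogarithmic in the number of points (Theorem~\ref{thm:ot}).
\end{enumerate}

\section{Related Work}

\paragraph{Adaptive methods under diagonal smoothness.}
\citet{liu} and \citet{jiang} analyze AdaGrad with coordinate-wise smoothness and noise constants. For a fixed diagonal bound, accelerated adaptive methods are known; see \citet{joulani,ene,kovalev,xie}. The last of these contrasts a fixed bound, which permits acceleration, with $\ell_\infty$-smoothness, which does not. Gradient-dependent coordinate-wise conditions have mainly been used to find stationary points \citep{crawshaw,liu,yu}.

\paragraph{Generalized smoothness in a norm.}
The condition $\Norm{\nabla^2f}\le L_0+L_1\Norm{\nabla f}$ is due to \citet{zhang}, and \citet{li} allow a general function of $\Norm{\nabla f}$. Accelerated convex methods appear in \citet{li,gorbunov,vankov,tyurin}, and \citet{rudomanov} study oracle complexity under $(L_0,L_1)$-smoothness. Euclidean guarantees of this kind apply under \eqref{eq:hessian}, but they grow polynomially with $\sqrt d\,D$.

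\paragraph{Nonlinear preconditioning.}
Our general class is the convex case of the anisotropic smoothness of \citet{laude}, with a separable reference function. Its dual description is developed by \citet{ltp}, and its connection with gradient-dependent Hessian bounds by \citet{oikonomidis}. Lemma~\ref{lem:equiv} is a version of these facts, and the nonlinear gradient step in our first algorithm comes from this literature; see also \citet{maddison}. We know of no earlier accelerated rate or matching lower bound for general separable reference functions. For the related class of relatively smooth functions, acceleration is impossible in general \citep{dragomir}.

\paragraph{Structured problems on the cube.}
\citet{azo} and \citet{alow} accelerate packing programs and matrix scaling by treating large partial derivatives separately. These are the closest precedents for our upper bound, and the projection onto the cube plays the role of their gradient truncation. Area convexity \citep{sherman} is another route to acceleration on the cube. It requires an explicit bilinear structure, and gives the best first-order bounds for optimal transport that we know of \citep{jst,jt}.

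\section{Preliminaries}
\subsection{Notations}
Products ($\odot$), quotients and positive parts $[\cdot]_+$ of vectors are taken coordinate-wise. The map $\Pi$ clips each coordinate to $[-D/2,D/2]$. Inside $\Pi$ we use the conventions $0/0=0$ and $a/0=\pm\infty$ according to the sign of $a\ne0$. We write $\fmin=\min_\cW f$, and $f^*$ is the convex conjugate. Logarithms are natural unless a base is shown. In one \emph{round}, an algorithm makes up to $M$ simultaneous oracle queries at points of $\cW$. Its output also lies in $\cW$.

\subsection{Problem Settings and Assumptions}
\begin{assumption}[Convexity]\label{asm:convex}
The function $f:\RR^d\to\RR$ is convex and differentiable, and $f(\mathbf 0)-\fmin\le\Delta$.
\end{assumption}

A \emph{link} is a continuous function $\ell_j:[0,\infty)\to(0,\infty)$. We express the bound $\nabla^2f\preceq\diag(\ell_j(|\partial_jf|))$ without second derivatives: for every $\bw\in\RR^d$, as $\bdelta\to\mathbf 0$,
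\begin{align}\label{eq:local}
f(\bw+\bdelta)\le f(\bw)+\ip{\nabla f(\bw)}{\bdelta}+\frac12\sum_{j=1}^d\ell_j(|\partial_jf(\bw)|)\,\delta_j^2+o(\Norm{\bdelta}_2^2).
\end{align}

\begin{assumption}[Pointwise $(\bL_0,\bL_1)$-smoothness]\label{asm:l0l1}
Inequality \eqref{eq:local} holds with $\ell_j(s)=L_{0,j}+L_{1,j}s$, where $L_{0,j}>0$ and $L_{1,j}\ge0$.
\end{assumption}

Assumption~5.1 of \citet{liu} bounds gradient differences throughout the region $\sum_jL_{1,j}\delta_j^2\le d$. When imposed on $\RR^d$, it implies Assumption~\ref{asm:l0l1}, so our upper bounds cover it. Our lower bounds concern the pointwise class, which is larger. For instance, $\sum_je^{w_j}$ satisfies Assumption~\ref{asm:l0l1} with $L_{1,j}=1$, whereas the finite-radius form forces $L_{1,j}$ to grow with $d$.

\begin{example}[Log-linear models]
Let $\varphi\ge0$ be a random feature vector with $\Norm{\varphi}_1\le1$, and let $f(\bw)=\log\EE e^{\ip{\bw}{\varphi}}-\ip{\bb}{\bw}$ with $\bb>0$. Write $\EE_\bw$ for expectation under the tilted distribution. Then $\bdelta^\top\nabla^2f(\bw)\bdelta\le\EE_\bw\ip{\bdelta}{\varphi}^2\le\sum_j\EE_\bw[\varphi_j]\delta_j^2$ and $\EE_\bw\varphi=\bb+\nabla f(\bw)$. So Assumption~\ref{asm:l0l1} holds with $\bL_0=\bb$ and $\bL_1=\mathbf 1$.
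\end{example}

We work with an integrated form of \eqref{eq:local}. A \emph{profile} $p=(p_1,\dots,p_d)$ consists of odd, continuous, strictly increasing functions $p_j:\RR\to\RR$. We write $p(\bg)=(p_j(g_j))_j$ and define
\[
h(\bg)=\sum_{j=1}^d\int_0^{g_j}p_j(s)\,ds,\qquad B_j(a,b)=\int_b^a\big(p_j(s)-p_j(b)\big)\,ds\ \ge0 .
\]

\begin{assumption}[$p$-smoothness]\label{asm:p}
For all $\bw,\bw'\in\RR^d$,
\begin{align}\label{eq:coco}
f(\bw')\ge f(\bw)+\ip{\nabla f(\bw)}{\bw'-\bw}+\sum_{j=1}^dB_j\big(\partial_jf(\bw),\partial_jf(\bw')\big).
\end{align}
\end{assumption}

\begin{lemma}\label{lem:equiv}
Given links $\ell_j$, let $p_j(a)=\int_0^a ds/\ell_j(|s|)$. A differentiable convex function satisfies \eqref{eq:local} if and only if it is $p$-smooth.
\end{lemma}

\begin{assumption}[Anisotropic noise]\label{asm:noise}
Given the past, the stochastic gradients in a batch are independent and unbiased, and their $j$-th coordinates have variance at most $\sigma_j^2$.
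\end{assumption}

\section{Optimal Complexity with Anisotropic Assumptions}\label{sec:general}
For $x>0$, let $\psi_j(x)=\sup\{a\ge0:p_j(a)\le x\}\in(0,\infty]$. This is the inverse of $p_j$. It describes how large a partial derivative can become over a distance $x$ in one dimension, starting from zero. For $N\ge1$, define the \emph{effective smoothness} and the associated error level by
\begin{align}\label{eq:effective}
L_j(N)=\sup\Big\{\frac{\psi_j(x)}{x}:\ \frac{D}{N^{3/2}}\le x\le\frac DN\Big\},\qquad
\cE(N)=\frac{\Norm{\bL(N)}_1D^2}{N^2}.
\end{align}
The function $\cE$ is nonincreasing and tends to zero (Lemma~\ref{lem:E}). Table~\ref{tab:profiles} lists examples. The complexity will be
\begin{align}\label{eq:T}
\cT(\eps,\Delta)=\sum_{k\ge0:\ 2^k\eps<\Delta}N_*(2^k\eps),\qquad\text{where}\quad N_*(s)=\min\{N\in\{1,2,\dots\}:\cE(N)\le s\}.
\end{align}

\begin{table}[t]
\centering
\caption{The error level \eqref{eq:effective} for four families of profiles.}\label{tab:profiles}
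\medskip
\begin{tabular}{lll}
\toprule
Curvature bound $\ell_j(s)$ & $\psi_j(x)$ & $\cE(N)$\\
\midrule
$L_j$ & $L_jx$ & $\Norm{\bL}_1D^2/N^2$\\ \addlinespace
proportional to $s^{1-1/\nu}$, $\ 0<\nu\le1$ & $H_jx^\nu$ & $\Norm{\bH}_1D^{1+\nu}/N^{(1+3\nu)/2}$\\ \addlinespace
proportional to $s^{1-1/\nu}$, $\ \nu\ge1$ & $H_jx^\nu$ & $\Norm{\bH}_1D^{1+\nu}/N^{1+\nu}$\\ \addlinespace
$L_{0,j}+\beta s$ & $L_{0,j}(e^{\beta x}-1)/\beta$ & $\Norm{\bL_0}_1D\,(e^{\beta D/N}-1)/(\beta N)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{algorithm}[t]
\caption{One stage of the accelerated coordinate-wise method}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bw_0\in\cW$ and integers $N,T\ge1$; a profile $p$ (Option I) or a number $\Gamma\ge4$ (Option II)
\STATE Set $A=N$ (Option I) or $A=6N$ (Option II); set $\by_0=\bw_0$ and $\bv_1=\mathbf 0$
\STATE Let $\bg_0$ be the batch average of the gradients at $\bw_0$
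\FOR{$t=1$ \textbf{to} $T$}
\STATE \textbf{Option I:} \ $\bz_t=\Pi\big(\by_{t-1}-N\,p(\bg_{t-1})\big)$
\STATE \textbf{Option II:} $\bz_t=\Pi\big(\by_{t-1}-\Gamma D\,\bg_{t-1}/\bv_t\big)$
\STATE $\bw_t=\bw_{t-1}+(\bz_t-\bw_{t-1})/(A+t)$
\STATE Let $\bg_t$ be the batch average of the gradients at $\bw_t$
\STATE \textbf{Option I:} \ $\by_t=\Pi\big(\by_{t-1}-N\,\bg_t/\bL(N)\big)$
\STATE \textbf{Option II:} $\by_t=\Pi\big(\by_{t-1}-D\,\bg_t/\bv_t\big)$ and $\bv_{t+1}=\bv_t+[\bg_t\odot(\bz_t-\by_t)]_+/D$
\ENDFOR
\STATE \textbf{Output:} $\bw_T$
\end{algorithmic}
\end{algorithm}

\subsection{Upper Bound}
We begin with exact gradients and a known profile. The output of Algorithm~\ref{alg} does not depend on $\bg_T$, so a stage costs $T$ rounds. When several stages are run, the first starts at $\mathbf 0$ and each later one starts at the previous output.

\begin{theorem}[Acceleration for every profile]\label{thm:upper}
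Let Assumptions~\ref{asm:convex} and~\ref{asm:p} hold, and let $\cE(N)<\infty$. With exact gradients, Option I of Algorithm~\ref{alg} satisfies
\[
f(\bw_T)-\fmin\le\frac{N}{N+T}\big(f(\bw_0)-\fmin\big)+\frac{\cE(N)}2 .
\]
Running one stage for each term of \eqref{eq:T}, in decreasing order of $k$, with $N=N_*(2^k\eps)$ and $T=3N$, gives error at most $\eps$ after $3\,\cT(\eps,\Delta)$ gradient evaluations.
\end{theorem}

\subsection{Lower Bound}
In a fixed dimension, cutting-plane methods eventually beat any polynomial rate, so a matching lower bound must let the dimension grow. The \emph{$n$-fold splitting} $p^{(n)}$ replaces coordinate $j$ by $n$ coordinates, each with the function $a\mapsto p_j(na)$. This divides $\psi_j$ by $n$, and so leaves $\cE$ and $\cT$ unchanged. It turns the link $L_{0,j}+L_{1,j}s$ into $n$ copies of $L_{0,j}/n+L_{1,j}s$, preserving $\Norm{\bL_0}_1$ and $\Norm{\bL_1}_\infty$. When there is noise, we also split $\sigma_j$ into $n$ copies of $\sigma_j/n$.

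\begin{theorem}[Lower bound for every profile]\label{thm:lower}
Fix a profile $p$, numbers $\Delta\ge2\eps>0$ and an integer $M\ge1$. There is an $n$ with the following property. Consider any randomized algorithm in dimension $nd$ that receives exact values and gradients at $M$ points per round and uses fewer than
\[
\frac{\cT(\eps,\Delta)}{1280}-\log_2\frac\Delta\eps
\]
rounds. Then there is a $p^{(n)}$-smooth function satisfying Assumption~\ref{asm:convex}, with a global minimizer in the cube, on which the error of the algorithm exceeds $\eps$ with probability at least $3/4$.
\end{theorem}

The two theorems match up to a constant factor and an additive logarithm. If $2\eps\le\Delta\le\cE(2560)$, every term of \eqref{eq:T} exceeds $2560$, the logarithm is absorbed, and the dimension-free complexity is $\Theta(\cT(\eps,\Delta))$ with absolute constants. A restriction of this type is natural: if $\cW$ contains a global minimizer, the initial gap is at most $\cE(1)$.

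\begin{remark}
The two lengths in \eqref{eq:effective} come from the hard instance. A coordinate that appears in $m$ of its $N$ hidden directions is probed at length about $D/(N\sqrt m)$. When curvature increases with the gradient, the worst case is the sparse one, $m=1$. When it decreases, the worst case is $m=N$, which gives the familiar H\"older exponent in the second row of Table~\ref{tab:profiles}.
\end{remark}

For the links $L_{0,j}+\beta s$, Lemma~\ref{lem:affine} gives
\begin{align}\label{eq:Nstar}
N_*(s)=\Theta\bigg(1+\frac{\beta D}{\log\big(1+\beta\sqrt{s/\Norm{\bL_0}_1}\,\big)}\bigg).
\end{align}
Below the error level $\Norm{\bL_0}_1/\beta^2$, this is the usual accelerated cost. The $k$-th halving above that level costs about $\beta D/k$ rounds, and the harmonic sum of these costs produces a double logarithm.

\section{Adaptive Acceleration with Generalized Anisotropic Smoothness}\label{sec:adaptive}
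Option II uses neither the profile nor the noise levels. It predicts the next gradient by $\Gamma$ times the previous one. The accumulator $v_{t,j}$ can grow only when this prediction has the wrong sign or is too small. A large partial derivative that keeps its sign and changes moderately therefore does not reduce the step size, as it would in AdaGrad.

\begin{theorem}[Convergence of the adaptive method]\label{thm:adaptive}
Let Assumptions~\ref{asm:convex}, \ref{asm:p} and~\ref{asm:noise} hold, and let $\cE(N)<\infty$. Suppose that
\begin{align}\label{eq:growth}
p_j(\Gamma s/4)\ge p_j(s)+\min\{p_j(s),D/N\}\qquad\text{for all $j$ and all $s\ge0$.}
\end{align}
Then Option II of Algorithm~\ref{alg} satisfies
\[
\EE f(\bw_T)-\fmin\le\frac{6N}{6N+T}\big(f(\bw_0)-\fmin\big)+\frac{3\Gamma^2}2\Big(\cE(N)+\frac{\Norm{\bsigma}_1D}{\sqrt{MN}}\Big).
\]
\end{theorem}

Under Assumption~\ref{asm:l0l1}, the choice of $\Gamma$ requires only the scalar $R=\Norm{\bL_1}_\infty D$.

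\begin{theorem}[Optimal complexity at every batch size]\label{thm:minimax}
Let Assumptions~\ref{asm:convex}, \ref{asm:l0l1} and~\ref{asm:noise} hold.

\emph{(i)} For integers $N,S\ge1$, run Option II in stages $k=S-1,\dots,0$, with
\[
N_k=\Big\lceil\max\Big\{\frac N{2^k},\frac{6R}{k+1}\Big\}\Big\rceil,\qquad T_k=42N_k,\qquad\Gamma_k=8e^{R/N_k}.
\]
This takes at most $42\,(2N+6R(1+\log S)+S)$ rounds, and the output $\hat\bw$ satisfies
\[
\EE f(\hat\bw)-\fmin\le8^{-S}\Delta+1000\Big(\frac{\Norm{\bL_0}_1D^2}{N^2}+\frac{\Norm{\bsigma}_1D}{\sqrt{MN}}\Big).
\]

\emph{(ii)} There is an absolute constant $c>0$ such that the following holds whenever
\[
4\eps\le\Delta\le\Norm{\bL_0}_1D^2e^R\qquad\text{and}\qquad\eps\le\min\big\{c\Norm{\bL_0}_1D^2,\ \Norm{\bL_0}_1/\Norm{\bL_1}_\infty^2\big\}.
\]
Over problems of all dimensions with given $\Norm{\bL_0}_1$, $\Norm{\bL_1}_\infty$ and $\Norm{\bsigma}_1$, the least number of rounds in which a randomized algorithm can guarantee expected error at most $\eps$ is
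\begin{align}\label{eq:minimax}
\Theta\bigg(\sqrt{\frac{\Norm{\bL_0}_1D^2}{\eps}}+\Norm{\bL_1}_\infty D\log\log\frac\Delta\eps+\frac{\Norm{\bsigma}_1^2D^2}{M\eps^2}\bigg).
\end{align}
The method in \emph{(i)} attains this order.
\end{theorem}

The upper restriction on $\Delta$ loses nothing when $\cW$ contains a global minimizer.

\textbf{Comparison with AdaGrad.} The convex bound of \citet{liu} assumes $\bL_1=\mathbf 0$ and has the square of the first term of \eqref{eq:minimax}. Accelerated variants remove the square for a fixed diagonal bound. Theorem~\ref{thm:minimax} shows that acceleration survives when the diagonal bound moves with the gradient, even though the curvature may vary across the cube by a factor exponential in $R$. It also identifies the critical batch size: the number of rounds falls in proportion to $1/M$ until the third term of \eqref{eq:minimax} meets the first two. Larger batches then gain at most a constant factor, even if they are spread over different points.

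\textbf{Comparison with Euclidean methods.} Condition \eqref{eq:hessian} implies Euclidean generalized smoothness with constants $\Norm{\bL_0}_\infty$ and $\Norm{\bL_1}_\infty$. The leading term of the resulting accelerated guarantees is $\sqrt{d\Norm{\bL_0}_\infty D^2/\eps}$, and their $\bL_1$-dependent terms involve $\sqrt d\,R$. No factor of $d$ appears in \eqref{eq:minimax}.

If the $\psi_j$ grow at most polynomially, in the sense of a doubling condition, one schedule is optimal for all profiles and noise vectors at once.

\begin{corollary}[Adaptation to the whole profile]\label{cor:universal}
Let Assumptions~\ref{asm:convex}, \ref{asm:p} and~\ref{asm:noise} hold with $\Delta\le\cE(1)$. Suppose that $p_j(Ks)\ge2p_j(s)$ for all $j$ and $s\ge0$, where $K>1$. Run Option II with $N=2,4,8,\dots$, $T=\lceil24KN\rceil$ and $\Gamma=4K$. The expected error is at most $\eps$ after
\[
\cO_K\Big(N_*(\eps)+\frac{\Norm{\bsigma}_1^2D^2}{M\eps^2}\Big)
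\]
rounds. If $\Delta\ge4\eps$, then on a suitable splitting of $(p,\bsigma)$ every algorithm needs this order of rounds, up to an additive constant.
\end{corollary}

\begin{remark}[Techniques]
We obtain acceleration by averaging the decisions of an optimistic online learner, following \citet{rakhlin,cutkosky,joulani}. Tuning a step size by accumulated regret is the idea of AdaHedge and its relatives \citep{derooij,orabona}. The new steps in the upper bounds are the scalar inequalities \eqref{eq:scalar} and \eqref{eq:surprise}, which charge the regret of each coordinate to $B_j$. The lower bound smooths a maximum of random affine functions, as in \citet{nemirovski,guzman,diakonikolas}. Here each coordinate has its own sparsity, and the constructions for all error levels are placed in a single chain.
\end{remark}

\section{An Application to Optimal Transport}
The entropic dual of optimal transport satisfies Assumption~\ref{asm:l0l1}. The accuracy needed to solve the unregularized problem lies above the level $\Norm{\bL_0}_1/\Norm{\bL_1}_\infty^2$ by a logarithmic factor, so the denominator in \eqref{eq:Nstar} gives a saving.

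\begin{theorem}\label{thm:ot}
Let $m\ge3$ and $\eps\in(0,1)$. Given two positive probability vectors in $\RR^m$ and a cost matrix $C\in[0,1]^{m\times m}$, a feasible transport plan with cost within $\eps$ of the optimum can be found deterministically in
\[
\cO\Big(\frac{\log m}{\eps\log\log m}\Big)
\]
iterations. Each iteration computes the row and column sums of a rescaled Gibbs kernel and takes $\cO(m^2)$ operations, counting $\exp$ and $\log$ as unit operations.
\end{theorem}

The best earlier first-order bound known to us is $\cO(\eps^{-1}\log m)$ iterations \citep{jt}. This comparison concerns first-order methods only; interior-point methods have a better dependence on $\eps$.

\section{Conclusion}
Under any separable gradient-dependent bound on the Hessian, the dimension-free complexity of convex optimization over the cube is governed by the effective smoothness \eqref{eq:effective}. For anisotropic $(\bL_0,\bL_1)$-smoothness, an adaptive method attains the optimal number of rounds at every batch size. Two questions remain outside our results. We have not determined whether the smaller finite-radius class of \citet{liu} allows a better dependence on $\bL_1$. Also, our adaptive and stochastic guarantees need the growth condition \eqref{eq:growth}, which excludes superlinear links.

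\appendix
\allowdisplaybreaks

\section{Proof Preliminaries}
\paragraph{Notations.} We write $\nabla_t=\nabla f(\bw_t)$ for the exact gradient, and $\hat f_t(\bu)=f(\bw_t)+\ip{\nabla_t}{\bu-\bw_t}\le f(\bu)$ for the linear model at $\bw_t$. Since $p_j$ is odd, $B_j(-a,-b)=B_j(a,b)$.

\subsection{Properties of Assumption~\ref{asm:p}}
\begin{lemma}\label{lem:dual}
If $f$ is convex and differentiable and $f^*-h$ is convex, then $f$ is $p$-smooth.
\end{lemma}
\begin{proof}
Let $F=f^*-h$, $\bg=\nabla f(\bw)$, $\bg'=\nabla f(\bw')$ and $\bg_\tau=\bg'+\tau(\bg-\bg')$. Since $F$ is convex and $\bw'\in\partial f^*(\bg')$, for $\tau\in(0,1]$ we have
\[
F(\bg)-F(\bg')\ge\frac{F(\bg_\tau)-F(\bg')}\tau\ge\ip{\bw'}{\bg-\bg'}-\frac{h(\bg_\tau)-h(\bg')}\tau .
\]
Let $\tau\to0$ and substitute $f^*(\bg)=\ip{\bg}{\bw}-f(\bw)$ and $f^*(\bg')=\ip{\bg'}{\bw'}-f(\bw')$. This gives \eqref{eq:coco}, because $h(\bg)-h(\bg')-\ip{\nabla h(\bg')}{\bg-\bg'}=\sum_jB_j(g_j,g_j')$.
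\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:equiv}]
Assume \eqref{eq:local}. Let $F=f^*-h$, and let $U$ be the relative interior of the domain of $f^*$. For $\bg\in U$, the set $\partial f^*(\bg)$ is nonempty, so $\bg=\nabla f(\bw)$ for some $\bw$. Given $\bv\in\RR^d$, put $\delta_j=\tau v_j/\ell_j(|g_j|)$. Then
\[
f^*(\bg+\tau\bv)\ge\ip{\bg+\tau\bv}{\bw+\bdelta}-f(\bw+\bdelta)\ge f^*(\bg)+\tau\ip{\bv}{\bw}+\frac{\tau^2}2\sum_j\frac{v_j^2}{\ell_j(|g_j|)}-o(\tau^2).
\]
The function $h$ is $C^2$ with Hessian $\diag(1/\ell_j(|g_j|))$. Hence
\[
F(\bg+\tau\bv)+F(\bg-\tau\bv)-2F(\bg)\ge-o(\tau^2).
\]
Restrict $F$ to a segment in $U$, parametrized by $t\in[0,1]$; the restriction is continuous. Subtract its chord and $\eta t(1-t)$, where $\eta>0$. The last display shows that the result has no interior maximum, so it is nonpositive. Letting $\eta\to0$ shows that $F$ is convex on $U$. The value of a closed convex function at a point of its domain is its limit along any segment from a relative interior point \citep[Theorem~7.5]{rockafellar}. Thus $F$ is convex on the whole domain of $f^*$, and Lemma~\ref{lem:dual} applies.

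Conversely, let $\bg=\nabla f(\bw)$ and $\bg^+=\nabla f(\bw+\bdelta)$. Applying \eqref{eq:coco} to the pair $(\bw+\bdelta,\bw)$ gives
\[
f(\bw+\bdelta)-f(\bw)-\ip{\bg}{\bdelta}\le\sum_j\big[(g_j^+-g_j)\delta_j-B_j(g_j^+,g_j)\big].
\]
The gradient of a differentiable convex function is continuous, so $B_j(g_j^+,g_j)=(1+o(1))(g_j^+-g_j)^2/(2\ell_j(|g_j|))$. The $j$-th summand is therefore at most $(1+o(1))\ell_j(|g_j|)\delta_j^2/2$.
\end{proof}

\subsection{Properties of the effective smoothness}
\begin{lemma}\label{lem:E}
Let $r=D/N$.
\begin{enumerate}
\item[(a)] If $L=L_j(N)$ is finite, then $p_j(s)\ge\min\{r,s/L\}$ for all $s\ge Lr/\sqrt N$.
\item[(b)] For $k\ge1$, $\cE(kN)\le\cE(N)/\sqrt k$. Moreover $\cE(N)\to0$ as $N\to\infty$, and $N_*(s/2)\le4N_*(s)$.
\item[(c)] If $f$ is $p$-smooth and has a global minimizer in $\cW$, then $f(\bw)-\fmin\le\cE(1)$ on $\cW$.
\end{enumerate}
\end{lemma}
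\begin{proof}
(a) The number $x=\min\{r,s/L\}$ lies in $[r/\sqrt N,r]$. So $\psi_j(x)\le Lx\le s$, and $p_j(s)\ge p_j(\psi_j(x))=x$.

(b) Let $D(kN)^{-3/2}\le x\le D/(kN)$ and $x'=\max\{x,DN^{-3/2}\}$. Then $x'\le D/N$ and $x'\le k^{3/2}x$, so $\psi_j(x)/x\le k^{3/2}\psi_j(x')/x'\le k^{3/2}L_j(N)$. This proves the first claim. The others follow, since $\cE(N)$ is finite for large $N$.

(c) Take $\bw'$ in \eqref{eq:coco} to be the minimizer, where the gradient vanishes. Then
\[
f(\bw)-\fmin\le\sum_j\int_0^{|\partial_jf(\bw)|}(D-p_j(s))\,ds\le D\sum_j\psi_j(D)=\cE(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:affine}
Consider the links $\ell_j(s)=L_{0,j}+\beta s$ with $\beta>0$. Put $\Lambda=\Norm{\bL_0}_1$ and $R=\beta D$. Then
\begin{align}\label{eq:Eaffine}
\cE(N)=\frac{\Lambda}{\beta^2}\cdot\frac RN\big(e^{R/N}-1\big),\qquad
\frac{\Lambda D^2}{N^2}\le\cE(N)\le\frac{\Lambda D^2}{N^2}e^{R/N}.
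\end{align}
Equation \eqref{eq:Nstar} holds, and \eqref{eq:growth} holds with $\Gamma=8e^{R/N}$. For $\beta=0$, we have $\cE(N)=\Lambda D^2/N^2$, and \eqref{eq:growth} holds with $\Gamma=8$.
\end{lemma}
\begin{proof}
The case $\beta=0$ is immediate. For $\beta>0$, $p_j(s)=\beta^{-1}\log(1+\beta s/L_{0,j})$ when $s\ge0$, and $\psi_j(x)=L_{0,j}(e^{\beta x}-1)/\beta$. The ratio $\psi_j(x)/x$ increases, which gives \eqref{eq:Eaffine}. Equation \eqref{eq:Nstar} follows from $(e^{x/2}-1)^2\le x(e^x-1)\le(e^x-1)^2$.

For \eqref{eq:growth}, put $x=\beta s/L_{0,j}$ and $E=e^{R/N}$. Since $\Gamma/4\ge1+E$, it suffices to check that
\[
1+(1+E)x\ge(1+x)\min\{1+x,E\}.
\]
If $1+x\le E$, the right side is $1+(2+x)x\le1+(1+E)x$. Otherwise it is $E+Ex\le1+x+Ex$.
\end{proof}

\subsection{Reduction to single coordinates}
\begin{lemma}\label{lem:average}
Under Assumption~\ref{asm:p}, both options of Algorithm~\ref{alg} satisfy, for every $\bu\in\cW$,
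\[
(A+T)f(\bw_T)\le Af(\bw_0)+\sum_{t=1}^T\hat f_t(\bu)+\sum_{j=1}^d\sum_{t=1}^T\big[\nabla_{t,j}(z_{t,j}-u_j)-AB_j(\nabla_{t,j},\nabla_{t-1,j})\big].
\]
\end{lemma}
\begin{proof}
The update gives $(A+t-1)(\bw_t-\bw_{t-1})=\bz_t-\bw_t$. By \eqref{eq:coco} with $\bw=\bw_t$ and $\bw'=\bw_{t-1}$,
\[
(A+t)f(\bw_t)-(A+t-1)f(\bw_{t-1})\le f(\bw_t)+\ip{\nabla_t}{\bz_t-\bw_t}-(A+t-1)\sum_jB_j(\nabla_{t,j},\nabla_{t-1,j}).
\]
The first two terms on the right add up to $\hat f_t(\bu)+\ip{\nabla_t}{\bz_t-\bu}$. Use $B_j\ge0$ and sum over $t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
Fix a coordinate and drop its index. Write $L=L_j(N)$, $r=D/N$ and $s_0=Lr/\sqrt N$. At step $t$, put $a=\nabla_t$ and $b=\nabla_{t-1}$. We claim that, for every $u\in[-D/2,D/2]$,
\begin{align}\label{eq:scalar}
a(z_t-u)-NB(a,b)\le\frac L{2N}\big[(y_{t-1}-u)^2-(y_t-u)^2\big]+\frac{Lr^2}2 .
\end{align}
By symmetry, assume $a\ge0$. The projection defining $y_t$ gives
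\[
a(y_t-u)\le\frac L{2N}\big[(y_{t-1}-u)^2-(y_t-u)^2-(y_{t-1}-y_t)^2\big].
\]
It therefore suffices to show that
\[
X:=a(y_{t-1}-y_t)-\frac L{2N}(y_{t-1}-y_t)^2-a(y_{t-1}-z_t)\le NB(a,b)+\frac{Lr^2}2 .
\]
Let $q=y_{t-1}+D/2\in[0,D]$ be the distance to the lower endpoint. Then $y_{t-1}-y_t=\min\{q,Na/L\}$, and $y_{t-1}-z_t\ge\min\{q,Np(b)\}$ for either sign of $b$. The first two terms of $X$ add up to $\int_0^a\min\{q,Ns/L\}\,ds$. Thus
\[
X\le\int_0^a\big(\min\{q,Ns/L\}-\min\{q,Np(b)\}\big)\,ds .
\]
For $s\ge s_0$, Lemma~\ref{lem:E}(a) gives $Np(s)\ge\min\{D,Ns/L\}$, and so $\min\{q,Ns/L\}\le\min\{q,Np(s)\}$. For $0\le s<s_0$, the same inequality holds after adding $Ns/L$ on the right. Since $x\mapsto\min\{q,x\}$ is nondecreasing and $1$-Lipschitz,
\[
X\le\frac{Ns_0^2}{2L}+N\int_0^a[p(s)-p(b)]_+\,ds\le\frac{Lr^2}2+NB(a,b).
\]
In the last step, the integral vanishes if $b\ge a$. Otherwise it is part of the integral defining $B(a,b)$. This proves \eqref{eq:scalar}.

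The right side of \eqref{eq:scalar} sums over $t$ to at most $LD^2/(2N)+TLr^2/2=(N+T)Lr^2/2$. Summing over coordinates and using Lemma~\ref{lem:average}, we get
\begin{align}\label{eq:certificate}
f(\bw_T)\le\frac N{N+T}f(\bw_0)+\frac1{N+T}\sum_{t=1}^T\hat f_t(\bu)+\frac{\cE(N)}2\qquad\text{for all }\bu\in\cW .
\end{align}
Taking $\bu$ to minimize $f$ over $\cW$ proves the first assertion. If a stage starts with error at most $2s$ and uses $N=N_*(s)$ and $T=3N$, it ends with error at most $2s/4+s/2=s$. The largest $k$ in \eqref{eq:T} has $2^{k+1}\eps\ge\Delta$, so the second assertion follows by induction.\qed

\section{Proof of Theorem~\ref{thm:lower}}
We build a chain of random affine functions whose offsets decrease from at most $\Delta$ to about $\eps$, and smooth their maximum with $h$. Each round will reveal at most one of them. Throughout, $h$ is the function associated with $p^{(n)}$, and coordinates are indexed by $(j,l)\in[d]\times[n]$.

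\paragraph{Step 1: parameters.}
Let $S=\lfloor\log_2(\Delta/\eps)\rfloor\ge1$. For each \emph{level} $k=1,\dots,S$, set
\[
s_k=2^k\eps,\qquad N_k=N_*(4^k\eps)-1,\qquad T_k=\lfloor N_k/64\rfloor\ge N_*(4^k\eps)/64-1 .
\]
Every index in the sum \eqref{eq:T} is at most $S\le2S-1$. By Lemma~\ref{lem:E}(b),
\[
\cT(\eps,\Delta)\le\sum_{k=1}^S\big[N_*(4^k\eps/4)+N_*(4^k\eps/2)\big]\le20\sum_{k=1}^SN_*(4^k\eps).
\]
Hence $I:=\sum_kT_k\ge\cT(\eps,\Delta)/1280-S$, and it suffices to treat algorithms with at most $I-1$ rounds. Discard the levels with $T_k=0$.

Fix a remaining level. We have $\cE(N_k)>2^ks_k$. So there are $x_j\in[DN_k^{-3/2},D/N_k]$ and finite numbers $0<\bar\gamma_j\le\psi_j(x_j)$ with $(D/N_k)^2\sum_j\bar\gamma_j/x_j\ge2^ks_k$. Put
\[
m_j'=\Big(\frac D{N_kx_j}\Big)^2\in[1,N_k],\qquad m_j=\min\{m_j',T_k\}\in[1,T_k].
\]
Since $m_j\ge m_j'T_k/N_k$ and $N_k\ge64T_k$,
\[
2^{-k}D\sum_j\bar\gamma_j\sqrt{m_j}\ \ge\ 2^{-k}\sqrt{\frac{T_k}{N_k}}\,\frac{D^2}{N_k}\sum_j\frac{\bar\gamma_j}{x_j}\ \ge\ \sqrt{T_kN_k}\,s_k\ \ge\ 8T_ks_k .
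\]
Scaling the $\bar\gamma_j$ down by a common factor gives numbers $\gamma_j$ with
\begin{align}\label{eq:amplitudes}
2^{-k}D\sum_j\gamma_j\sqrt{m_j}=8T_ks_k,\qquad p_j(\gamma_j)\le x_j\le\frac D{N_k\sqrt{m_j}} .
\end{align}
The numbers $\gamma_j$ and $m_j$ depend on the level, but not on $n$.

\paragraph{Step 2: the random function.}
Let $n$ be a large multiple of $2^S$, and choose disjoint sets $J_k\subset[n]$ of sizes $2^{-k}n$. Level $k$ contributes $T_k$ vectors $\ba_i$. Their entries are
\[
a_{i,(j,l)}=\gamma_j\xi_{ijl}/n\quad\text{for }l\in J_k,\qquad a_{i,(j,l)}=0\quad\text{otherwise}.
\]
All the $\xi_{ijl}\in\{0,\pm1\}$ are independent and symmetric, and $\xi_{ijl}\ne0$ with probability $m_j/T_k$. Divide $[s_k/2,s_k]$ into $T_k$ equal intervals and assign one to each vector of the level. Denote its midpoint by $c_i$ and its half-length by $\delta_i=s_k/(4T_k)$.

Number the vectors of all levels so that $c_1>\dots>c_I$, and add $\ba_{I+1}=\mathbf 0$, $c_{I+1}=0$ and $\delta_{I+1}=\eps$. The open intervals $(c_i-\delta_i,c_i+\delta_i)$ are disjoint, and $c_i-\delta_i\ge\eps$ for $i\le I$. Define
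\begin{align}\label{eq:hard}
f_t(\bw)=\max_\pi\Big\{\sum_{i=1}^t\pi_i\big(c_i+\ip{\ba_i}{\bw}\big)-h\Big(\sum_{i=1}^t\pi_i\ba_i\Big)\Big\},\qquad f=f_{I+1},
\end{align}
where $\pi$ ranges over probability vectors in $\RR^t$. Each $f_t$ is the conjugate of $F_t+h$, where
\[
F_t(\bg)=\min\Big\{-\sum_i\pi_ic_i:\ \sum_i\pi_i\ba_i=\bg\Big\}
\]
is a polyhedral convex function with compact domain. Since $h$ is strictly convex, $f_t$ is finite and differentiable. Also $f_t^*-h=F_t$, so $f_t$ is $p^{(n)}$-smooth by Lemma~\ref{lem:dual}.

\paragraph{Step 3: a good event.}
For $i$ in level $k$, let
\[
\zeta_i=\frac1n\sum_j\sum_{l\in J_k}\gamma_jp_j(\gamma_j)|\xi_{ijl}| ,
\]
and let $\zeta_{I+1}=0$. Every $\bg$ in the convex hull of the $\ba_i$ has $|g_{(j,l)}|\le\gamma_j/n$ for $l\in J_k$. Thus $|\ip{\nabla h(\bg)}{\ba_i}|\le\zeta_i$. In particular, $h(\ba_i)\le\ip{\nabla h(\ba_i)}{\ba_i}\le\zeta_i$. By \eqref{eq:amplitudes},
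\[
\EE\zeta_i=2^{-k}\sum_j\frac{m_j}{T_k}\gamma_jp_j(\gamma_j)\le\frac{8s_k}{N_k}\le\frac{\delta_i}2 .
\]
For $l\in J_k$, let $Z_{jl}$ be the sum of $\xi_{ijl}$ over the vectors of level $k$, and set $u_{(j,l)}=-\frac D2\operatorname{sign}(Z_{jl})$. Set the other entries of $\bu$ to zero, so that $\bu\in\cW$. The vectors within a level are exchangeable. Lemma~\ref{lem:moment} and \eqref{eq:amplitudes} therefore give
\[
\EE\ip{\ba_i}{\bu}=-\frac D{2T_kn}\sum_j\sum_{l\in J_k}\gamma_j\EE|Z_{jl}|\le-\frac{2^{-k}D}{4T_k}\sum_j\gamma_j\sqrt{m_j}=-2s_k .
\]
Both $\zeta_i$ and $\ip{\ba_i}{\bu}$ are sums of at most $nd$ independent terms of size $\cO(1/n)$. By Chebyshev's inequality, the event
\[
\mathcal G=\Big\{\zeta_i\le\tfrac34\delta_i\ \text{ and }\ c_i+\ip{\ba_i}{\bu}\le0\ \text{ for all }i\le I\Big\}
\]
has probability tending to one as $n\to\infty$. Putting all the mass in \eqref{eq:hard} on index $I+1$ shows that $f\ge0$. Since $h\ge0$, we have $f(\mathbf 0)\le c_1\le\Delta$, and $f(\bu)\le0$ on $\mathcal G$. So on $\mathcal G$ the function $f$ is an admissible instance with minimum zero.

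\paragraph{Step 4: later vectors are hidden.}
For $t\le I$, define the open set
\[
U_t=\{\bw:|\ip{\ba_i}{\bw}|<\delta_i/4\text{ for all }i\ge t\}.
\]
We claim that on $\mathcal G$,
\begin{align}\label{eq:hidden}
f(\bw)=f_t(\bw)>\eps\qquad\text{for all }\bw\in U_t .
\end{align}
Consider the objective in \eqref{eq:hard} that defines $f(\bw)$. Its partial derivative in $\pi_i$ is $c_i+\ip{\ba_i}{\bw}-\ip{\nabla h(\bg)}{\ba_i}$, where $\bg=\sum_{i'}\pi_{i'}\ba_{i'}$. For $i\ge t$, this lies in $(c_i-\delta_i,c_i+\delta_i)$ at every $\pi$. Moving mass from any $i>t$ to $t$ thus strictly increases the objective. Every maximizer is therefore supported on $[t]$, and $f(\bw)=f_t(\bw)$. Putting all the mass on $t$ gives $f(\bw)\ge c_t+\ip{\ba_t}{\bw}-\zeta_t>c_t-\delta_t\ge\eps$.

\paragraph{Step 5: the algorithm.}
We may assume that the algorithm uses exactly $I-1$ rounds, and we regard its output as a query in round $I$. Consider an auxiliary run with the same random seed, in which round $t$ is answered using $f_t$. Its queries in round $t$ depend only on the seed and on $\ba_1,\dots,\ba_{t-1}$. For such a query $\bw\in\cW$ and any $i\ge t$, the variable $\ip{\ba_i}{\bw}$ has conditional mean zero and variance at most $D^2\sum_j\gamma_j^2/n$, with the $\gamma_j$ of its level.

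By Chebyshev's inequality and a union bound, with probability $1-\cO(1/n)$ every query of round $t$ lies in $U_t$, for all $t\le I$. The implied constant does not depend on the algorithm. If this event and $\mathcal G$ both occur, then \eqref{eq:hidden} and induction on $t$ show that the auxiliary run coincides with the run on $f$. The output then has error greater than $\eps$. Choose $n$ so that the two events occur together with probability at least $3/4$. Averaging over instances gives a fixed instance in $\mathcal G$ on which the algorithm fails with at least this probability.\qed

\section{Proof of Theorem~\ref{thm:adaptive}}
Fix a coordinate and drop its index. As before, let $L=L_j(N)$, $r=D/N$ and $s_0=Lr/\sqrt N$. We first bound the regret by the final accumulator, and then charge the increments of the accumulator to $B$ and to the noise.

The projection defining $y_t$ gives
\[
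g_t(y_t-u)\le\frac{v_t}{2D}\big[(y_{t-1}-u)^2-(y_t-u)^2\big].
\]
This also holds when $v_t=0$, since $y_t$ then minimizes $g_ty$ over the interval. The sequence $v_t$ is nondecreasing, so the right sides sum to at most $Dv_T/2$. Also $g_t(z_t-y_t)\le D(v_{t+1}-v_t)$. Hence
\begin{align}\label{eq:regret}
\sum_{t=1}^Tg_t(z_t-u)\le\tfrac32Dv_{T+1}.
\end{align}

Let $\mu_t=\max\{|g_t|,|g_{t-1}|\}$. For $\lambda\ge0$, define
\[
e_t(\lambda)=\begin{cases}|g_t|\min\{1,2\Gamma\mu_t/\lambda\}&\text{if }g_t^2>\Gamma g_tg_{t-1},\\0&\text{otherwise,}\end{cases}
\]
where the minimum is $1$ at $\lambda=0$. We have $v_{t+1}-v_t\le e_t(v_t)$. Indeed, if $g_t^2\le\Gamma g_tg_{t-1}$, then $g_t$ lies between $0$ and $\Gamma g_{t-1}$, and monotonicity of $\Pi$ gives $g_t(z_t-y_t)\le0$. Otherwise we use $|z_t-y_t|\le D\min\{1,2\Gamma\mu_t/v_t\}$.

The function $e_t$ is nonincreasing. Moreover $e_t(0)\le\lambda+e_t(\lambda)$, because either $2\Gamma\mu_t\ge\lambda$ or $|g_t|\le\lambda$. Fix $\lambda>0$, and let $\tau$ be the last $t\le T$ with $v_t\le\lambda$; it exists because $v_1=0$. Then
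\begin{align}\label{eq:accumulator}
v_{T+1}\le\lambda+e_\tau(0)+\sum_{t>\tau}e_t(\lambda)\le2\lambda+\sum_{t=1}^Te_t(\lambda).
\end{align}

\begin{lemma}\label{lem:surprise}
Let $\nu_t=\max\{|g_t-\nabla_t|,|g_{t-1}-\nabla_{t-1}|\}$. If \eqref{eq:growth} holds and $\lambda\ge\Gamma^2Lr$, then
\begin{align}\label{eq:surprise}
e_t(\lambda)\le\frac4rB(\nabla_t,\nabla_{t-1})+\frac{2\Gamma^3(\nu_t^2+s_0^2)}\lambda .
\end{align}
\end{lemma}
\begin{proof}
Write $a=\nabla_t$, $b=\nabla_{t-1}$, $\mu=\mu_t$ and $\nu=\nu_t$. We may assume $e_t(\lambda)>0$ and, by symmetry, $g_t>0$. Then $g_t>\Gamma g_{t-1}$. If $\mu\le\Gamma\max\{\nu,s_0\}$, the claim follows from $e_t(\lambda)\le2\Gamma\mu^2/\lambda$.

Otherwise put $s=2\mu/\Gamma$. Then $s>s_0$ and $\nu<s/2\le\mu/4$. By \eqref{eq:growth}, Lemma~\ref{lem:E}(a) and $\lambda\ge\Gamma^2Lr$,
\[
P:=p(\mu/2)-p(s)\ge\min\{p(s),r\}\ge\min\{r,s/L\}\ge r\min\{1,2\Gamma\mu/\lambda\}.
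\]
It remains to show that $B(a,b)\ge g_tP/4$. There are two cases.

\textbf{(1)} Suppose $\mu=g_t$. Then $a\ge3\mu/4$ and $b\le\mu/\Gamma+\nu\le s\le\mu/2$. The interval $[\mu/2,3\mu/4]$ lies in $[b,a]$, and $p(x)-p(b)\ge P$ on it. So $B(a,b)\ge g_tP/4$.

\textbf{(2)} Suppose $\mu>g_t$. Since $g_{t-1}<g_t/\Gamma$, we must have $g_{t-1}=-\mu$. Then $b\le-\mu/2\le-s$ and $a\ge g_t-s$. The interval $[-s,g_t-s]$ lies in $[b,a]$, and $p(x)-p(b)\ge-p(s)+p(\mu/2)=P$ on it. So $B(a,b)\ge g_tP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let $\bar\sigma=\sigma_j/\sqrt M$, so that $\EE\nu_t^2\le2\bar\sigma^2$. Choose
\[
\lambda=\Gamma^2\sqrt N(s_0+\bar\sigma)=\Gamma^2(Lr+\sqrt N\bar\sigma).
\]
The last term of \eqref{eq:surprise} has expectation at most $4\Gamma^3(s_0+\bar\sigma)^2/\lambda\le\lambda/N$, since $\Gamma\ge4$. Let $\bu$ minimize $f$ over $\cW$. The points $\bz_t$ and $\bw_t$ are determined before $\bg_t$ is drawn, so $\EE[g_t(z_t-u)]=\EE[\nabla_t(z_t-u)]$. Combining \eqref{eq:regret}, \eqref{eq:accumulator} and \eqref{eq:surprise}, and using $\frac32D\cdot\frac4r=6N$, we obtain
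\[
\EE\sum_{t=1}^T\big[\nabla_t(z_t-u)-6NB(\nabla_t,\nabla_{t-1})\big]\le\frac32D\lambda\Big(2+\frac TN\Big)\le(6N+T)\,\frac{3\Gamma^2}2\Big(\frac{LD^2}{N^2}+\frac{\sigma_jD}{\sqrt{MN}}\Big).
\]
Sum over coordinates and apply Lemma~\ref{lem:average} with $A=6N$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:minimax} and Corollary~\ref{cor:universal}}
\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Put $\Lambda=\Norm{\bL_0}_1$ and $\beta=\Norm{\bL_1}_\infty$. Inequality \eqref{eq:local} also holds with the larger links $L_{0,j}+\beta s$, so Lemmas~\ref{lem:equiv} and~\ref{lem:affine} apply.

(i) Let $\rho(N)=\Lambda D^2/N^2+\Norm{\bsigma}_1D/\sqrt{MN}$. Apply Theorem~\ref{thm:adaptive} conditionally on the start of stage $k$. The stage multiplies the expected error by at most $1/8$, and adds at most
\[
96\,e^{3R/N_k}\rho(N_k)\le96\,e^{(k+1)/2}4^k\rho(N).
\]
It is followed by $k$ further stages. So the final expected error is at most
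\[
8^{-S}\Delta+96\sqrt e\sum_{k\ge0}(\sqrt e/2)^k\rho(N)\le8^{-S}\Delta+1000\rho(N).
\]
The number of rounds follows from $N_k\le2^{-k}N+6R/(k+1)+1$.

(ii) Let $Q=\sqrt{\Lambda D^2/\eps}$. The hypotheses give $Q\ge\max\{R,c^{-1/2}\}$ and
\begin{align}\label{eq:logsmall}
\log(\Delta/\eps)\le R+2\log Q\le3Q .
\end{align}
For the upper bound, use (i) with $S=\lceil\log_8(2\Delta/\eps)\rceil$ and the least $N$ such that $1000\rho(N)\le\eps/2$. Then $N=\cO(Q+\Norm{\bsigma}_1^2D^2/(M\eps^2))$, and $S=\cO(Q)$ by \eqref{eq:logsmall}. Also $1+\log S=\cO(\log\log(\Delta/\eps))$, since $\Delta\ge4\eps$.

For the lower bound, suppose that $T$ rounds guarantee expected error at most $\eps$. Then the error cannot exceed $2\eps$ with probability $3/4$. By Lemma~\ref{lem:equiv}, the instances of Theorem~\ref{thm:lower} satisfy Assumption~\ref{asm:l0l1} with the prescribed norms. We apply that theorem twice, with accuracy $2\eps$.

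First take the initial gap to be $4\eps$. By \eqref{eq:Eaffine}, $N_*(2\eps)\ge Q/\sqrt2$. So $T=\Omega(Q)$ if $c$ is small enough.

Next take the initial gap to be $\Delta$, and assume $\beta>0$. If $\cE(N)\le2^{k+1}\eps$, then \eqref{eq:Eaffine} and $\eps\le\Lambda/\beta^2$ show that $x=R/N$ satisfies $x(e^x-1)\le2^{k+1}$. Hence $x\le k+2$, and
\[
\cT(2\eps,\Delta)\ge\sum_{k\ge0:\ 2^{k+1}\eps<\Delta}\frac R{k+2}=\Omega\Big(R\log\log\frac\Delta\eps\Big).
\]
Theorem~\ref{thm:lower} and \eqref{eq:logsmall} now give $T+\cO(Q)=\Omega(R\log\log(\Delta/\eps))$. Since $Q=\cO(T)$, the second term of \eqref{eq:minimax} is also a lower bound. Lemma~\ref{lem:noise} supplies the third.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
The hypothesis implies \eqref{eq:growth} for every $N$. It also implies that $\psi_j$ is finite and $\psi_j(2x)\le K\psi_j(x)$. If $x$ lies in the interval defining $L_j(N/2)$, then $x/2$ lies in the interval defining $L_j(N)$. So $L_j(N/2)\le(K/2)L_j(N)$. Thus $\rho(N):=\cE(N)+\Norm{\bsigma}_1D/\sqrt{MN}$ satisfies $\rho(N/2)\le2K\rho(N)$.

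We show by induction that the stage with parameter $N$ ends with expected error at most $48K^2\rho(N)$. The initial error is at most $\cE(1)\le48K^2\rho(1)$. By Theorem~\ref{thm:adaptive}, the error after the stage is at most
\[
\frac1{4K}\cdot48K^2\rho(N/2)+24K^2\rho(N)\le48K^2\rho(N).
\]
The stages up to this one use $\cO(KN)$ rounds, so Lemma~\ref{lem:E}(b) gives the upper bound. Theorem~\ref{thm:lower}, with accuracy $2\eps$ and gap $4\eps$, gives the lower bound $N_*(2\eps)/1280-1\ge N_*(\eps)/5120-1$. Lemma~\ref{lem:noise} gives the noise term.
\end{proof}

\section{Proof of Theorem~\ref{thm:ot}}
Stack the two target marginals into $\bb\in\RR^{2m}$. For a probability matrix $\pi$, let $\kappa(\pi)\in\RR^{2m}$ list its row and column sums. Take $\cW=[-2,2]^{2m}$, so $D=4$, and define
\[
G(\bw,\pi)=\ip{\kappa(\pi)-\bb}{\bw}-\ip{C}{\pi},\qquad F(\bw)=\max_\pi G(\bw,\pi),\qquad \gap(\bw,\pi)=F(\bw)-\min_{\bu\in\cW}G(\bu,\pi).
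\]
With $\bw=\mathbf 0$ and $\pi$ the product of the marginals, the gap is at most $1$. We show how to reduce a bound $2s$ on the gap to $s$.

Let $H=\log(m^2)$, $\mu=s/(4H)$, and
\[
f(\bw)=\mu\log\sum_{a,b=1}^m\exp\big((w_a+w_{m+b}-C_{ab})/\mu\big)-\ip{\bb}{\bw}.
\]
Let $\pi(\bw)$ be the matrix of the summands, normalized to total mass one. Then $\nabla f(\bw)=\kappa(\pi(\bw))-\bb$ and $F\le f\le F+\mu H$. The linear model $\hat f_t(\bu)$ equals $G(\bu,\pi(\bw_t))$ plus $\mu$ times the entropy of $\pi(\bw_t)$. So $\hat f_t(\bu)\le G(\bu,\pi(\bw_t))+\mu H$. Furthermore,
\[
\bdelta^\top\nabla^2f(\bw)\bdelta=\frac1\mu\operatorname{Var}_{(a,b)\sim\pi(\bw)}(\delta_a+\delta_{m+b})\le\frac2\mu\sum_j\big(b_j+|\partial_jf(\bw)|\big)\delta_j^2 .
\]
Thus Assumption~\ref{asm:l0l1} holds with $\bL_0=2\bb/\mu$ and $L_{1,j}=2/\mu$. With $r=4/N$, Lemma~\ref{lem:affine} gives $\cE(N)=2r(e^{2r/\mu}-1)$. Choose $N=\lceil64H/(s\log H)\rceil$. Then $r\le\frac\mu4\log H$, and
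\[
\frac{\cE(N)}2\le\frac\mu4\sqrt H\log H\le\frac{\mu H}4=\frac s{16}.
\]

Given $(\bw,\pi)$ with gap at most $2s$, run Option I from $\bw_0=\bw$ for $T=3N$ steps. Set $\pi^+=\frac14\pi+\frac1{4N}\sum_{t=1}^T\pi(\bw_t)$. For every $\bu\in\cW$ we have $f(\bw_0)\le G(\bu,\pi)+2s+\mu H$. So \eqref{eq:certificate} yields
\[
F(\bw_T)\le G(\bu,\pi^+)+\frac{2s}4+\mu H+\frac s{16}\le G(\bu,\pi^+)+s .
\]
Hence $\gap(\bw_T,\pi^+)\le s$. Repeating this for $s=1/2,1/4,\dots$ reaches gap $\eps$ in $\cO(H/(\eps\log H))$ iterations.

Let $\mathrm{OPT}$ be the optimal transport cost. Evaluating $G$ at an optimal plan gives $F\ge-\mathrm{OPT}$. The final matrix $\pi$ therefore satisfies
\[
\ip{C}{\pi}+2\Norm{\kappa(\pi)-\bb}_1\le\mathrm{OPT}+\eps .
\]
The rounding procedure of \citet[Lemma~7]{awr} takes $\cO(m^2)$ operations and returns a feasible plan $\pi'$ with $\Norm{\pi'-\pi}_1\le2\Norm{\kappa(\pi)-\bb}_1$. Its cost is at most $\mathrm{OPT}+\eps$.\qed

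\section{Useful Lemmas}
Both facts below are standard.

\begin{lemma}\label{lem:moment}
Let $1\le m\le T$. Let $Z$ be a sum of $T$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $m/T$. Then $\EE|Z|\ge\sqrt m/2$.
\end{lemma}
\begin{proof}
We have $\EE Z^2=m$ and $\EE Z^4\le m+3m^2\le4m^2$. H\"older's inequality gives $\EE|Z|\ge(\EE Z^2)^{3/2}/(\EE Z^4)^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\Delta\ge4\eps$. For every profile and every $\bsigma$, a stochastic gradient algorithm that guarantees expected error at most $\eps$ under Assumptions~\ref{asm:convex}, \ref{asm:p} and~\ref{asm:noise} needs $\Omega(\Norm{\bsigma}_1^2D^2/(M\eps^2))$ rounds.
\end{lemma}
\begin{proof}
Assume $\bsigma\ne\mathbf 0$ and put $\theta=8\eps/(D\Norm{\bsigma}_1)$. Let $f(\bw)=\theta\sum_j\chi_j\sigma_jw_j$, where the $\chi_j$ are independent uniform signs. This function is $p$-smooth for every $p$, and $f(\mathbf 0)-\fmin=4\eps$. Add independent Gaussian noise of variance $\sigma_j^2$ to coordinate $j$ of each gradient. The observations do not depend on the query points.

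After $T$ rounds, the laws of the observations given $\chi_j=1$ and $\chi_j=-1$ have Kullback--Leibler divergence at most $2MT\theta^2$. By Pinsker's inequality, their total variation distance is at most $\theta\sqrt{MT}$. So the output satisfies $\EE[\chi_j\hat w_j]\ge-\frac D2\theta\sqrt{MT}$, and
\[
\EE[f(\hat\bw)-\fmin]\ge4\eps\big(1-\theta\sqrt{MT}\big).
\]
This is at most $\eps$ only if $MT\ge9/(16\theta^2)$.
\end{proof}

\end{document}
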